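# A Short Proof that Minimal Collapsible Sets Are Strong d-Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Sun, Li and Liu (2026) characterize the minimal estimate collapsible sets of a multinomial or Gaussian Bayesian network as strong d-convex hulls. This paper gives a short, self-contained proof. The main step shows that a strongly d-convex set can be enlarged, one explicitly chosen vertex at a time, until it is ancestral. Sufficiency then follows from the chain rule, and necessity from two explicit distributions. We also show that the accompanying claim about back-door adjustment in the hull fails on a five-vertex graph, and we determine exactly when it holds.

**Keywords:** Directed acyclic graph; Estimate collapsibility; Strong d-convex hull; Causal effect

## 1. Introduction

A graphical model is estimate collapsible onto a set of variables if fitting the induced submodel gives the same answer as fitting the full model and then marginalizing. For undirected models, Asmussen and Edwards (1983) gave a graphical criterion, and Wang et al. (2011) found the smallest collapsible set containing given variables.

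For directed acyclic graphs (DAGs), Kim and Kim (2006) characterized collapsibility over one vertex and showed that sets can be treated sequentially. Xie and Geng (2009) related several types of collapsibility to notions of removability. Deng et al. (2025) gave a criterion for sets in terms of inducing paths, and Heng et al. (2026) introduced d-convex hulls for model collapsibility. Building on this work, Deng et al. (2026, Theorem 1) identified the minimal estimate collapsible set containing given variables as their strong d-convex hull.

That theorem rests on their Lemma 1, which is imported from Deng et al. (2025, Theorem 3) and Xie and Geng (2009). The lemma uses a non-triviality condition with three parts: variation independence throughout the Markov equivalence class, the existence of a faithful distribution, and the existence of data separating certain estimators. (Our account of Kim and Kim, Xie and Geng, and Deng et al. (2025) relies on the summary in Deng et al. (2026) and on the first paper's abstract, not on their full texts.) It is natural to ask whether the theorem can be reached directly from the definitions. Our contributions are as follows.

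(i) We prove the theorem, including the uniqueness of the hull, for both multinomial and Gaussian models. The proof uses no earlier collapsibility result, and no d-separation, moralization, faithfulness or Markov equivalence. Instead of searching the whole graph for a removable vertex, we enlarge the target set, and the vertex to add can be named at once (Lemma 2).

(ii) We deduce that causal effects can always be estimated in the hull taken in the manipulated graph, and that hulls depend only on the completed partially directed acyclic graph (CPDAG).

(iii) We show that Theorem 3 of Deng et al. (2026), on back-door adjustment in the hull taken in the original graph, is false as stated. We replace it by a necessary and sufficient condition.

Several ingredients are familiar. The one-vertex calculation in Lemma 4 is the elimination of a removable vertex in the sense of Kim and Kim (2006), and is a case of arc reversal (Shachter, 1986). One-point extension is the defining property of convex geometries (Edelman and Jamison, 1985), of which induced-path convexity in chordal graphs is an example (Farber and Jamison, 1986). Confining dependence to a path is a standard device in completeness proofs for d-separation (see Meek, 1995).

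Section 2 fixes notation and Section 3 contains the whole proof. Section 4 treats causal effects and CPDAGs, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Causal Graphs

Let $G=(V,E)$ be a finite DAG with a fixed topological order, so that parents precede children. We write $pa(v)$ for the parents of $v$, $u\sim v$ for adjacency, and $G_H$ for the subgraph induced by $H\subseteq V$. The set $An(H)$ consists of $H$ and its ancestors, and $H$ is *ancestral* if $An(H)=H$.

Paths have distinct vertices. An interior vertex $w$ of a path is a *collider* if the path contains $a\to w\leftarrow b$. A *trek* is a path without colliders. Thus a trek whose first edge points away from its first vertex is a directed path.

An *inducing path* of $H$ is a path between non-adjacent vertices $s,t\in H$ on which every interior vertex in $H$ is a collider and every collider lies in $An(\{s,t\})$.

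**Definition 1** (Deng et al., 2026). A set $H\subseteq V$ is *strongly d-convex* if

(i) it has no inducing path, and

(ii) whenever $w\in An(H)$ lies outside $H$ or has a parent outside $H$, any two distinct parents of $w$ are adjacent or both lie in $H$.

If $H$ is inclusion-minimal among the strongly d-convex sets containing $R$, then $H$, or $G_H$, is a *strong d-convex hull* of $R$.

### 2.2 Causal Bayesian Networks and Collapsibility

We adopt the standing Assumptions 1–2 of Deng et al. (2026). Accordingly, $\mathcal Q$ denotes either all positive distributions of finite-valued variables $(X_v)_{v\in V}$, each with at least two states, or all nondegenerate Gaussian distributions on $\mathbb R^V$. The model $\mathcal P(G)$ consists of the members of $\mathcal Q$ that factorize according to $G$. Sums denote integrals in the Gaussian case, and $p_H$ is the marginal of $p$ on $H$.

For $q\in\mathcal Q$, put

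$$
q^{G}=\prod_{v\in V}q(x_v\mid x_{pa(v)}),\qquad
q^{G_H}=\prod_{v\in H}q(x_v\mid x_{pa(v)\cap H}). \tag{1}
$$

Suppose $q$ is the empirical distribution of a sample, or the Gaussian with the empirical mean and covariance. The likelihood is maximized separately at each vertex, by conditional frequencies or by least squares. Hence $q^G$ and $q^{G_H}$ are the maximum likelihood estimates (MLEs) in $\mathcal P(G)$ and $\mathcal P(G_H)$.

**Definition 2.** A set $H$ is *(estimate) collapsible* if

$$
(q^G)_H=q^{G_H}\qquad\text{for all } q\in\mathcal Q. \tag{2}
$$

A *minimal collapsible set containing $R$* is an inclusion-minimal set $H\supseteq R$ with this property.

Every positive rational table and every nondegenerate Gaussian arises from a sample, and both sides of (2) are continuous in the marginals of $q$ on the sets $\{v\}\cup pa(v)$. So (2) says precisely that the two estimates agree for every sample that has a unique MLE in $\mathcal P(G)$.

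## 3. Minimal Collapsible Sets Are Strong d-Convex Hulls

### 3.1 Properties of Strong d-Convex Hulls

We first show that inducing paths with colliders can be ignored.

**Lemma 1.** A set $H$ is strongly d-convex if and only if it satisfies the following two conditions.

**(P)** If $a,b$ are distinct parents of some $w\in An(H)$ and $a\notin H$, then $a\sim b$.

**(T)** If a trek joins distinct $s,t\in H$ and has no interior vertex in $H$, then $s\sim t$.

*Proof.* Condition (P) restates Definition 1(ii), and a trek violating (T) is an inducing path. It remains to show that (P) and (T) exclude inducing paths.

Suppose there is one, and take a shortest, with ends $s,t$. By (T) it has a collider $a\to w\leftarrow b$. Neither $a$ nor $b$ is a collider, so each is an end or lies outside $H$. They are not both ends, since $w\in An(\{s,t\})$ and $G$ is acyclic. Hence (P) gives an edge between them, say $a\to b$. Replace $a\to w\leftarrow b$ by this edge. The only vertex whose collider status can change is $b$, and $b\in An(\{s,t\})$. We obtain a shorter inducing path, a contradiction. ∎

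The next lemma is the main step.

**Lemma 2.** Let $H$ be strongly d-convex but not ancestral. Let $c$ be the last vertex of $H$ that has a parent outside $H$, and let $m$ be any such parent. Then $H\cup\{m\}$ is strongly d-convex.

*Proof.* Since $An(H\cup\{m\})=An(H)$, condition (P) persists. For (T), we need only consider a trek from $m$ to some $h\in H\setminus\{c\}$ with no interior vertex in $H$. Prefixing $c\leftarrow m$ gives another trek, so $h\sim c$ by (T) for $H$.

If $c\to h$, then $h$ has no parent outside $H$, by the choice of $c$. The trek is then directed from $h$ to $m$, which gives a cycle $h\to\cdots\to m\to c\to h$. Therefore $h\to c\leftarrow m$, and (P) gives $h\sim m$. ∎

The following lemma is needed only for uniqueness.

**Lemma 3.** Every $R\subseteq V$ has exactly one strong d-convex hull.

*Proof.* Let $S$ be the intersection of all strongly d-convex sets $H\supseteq R$, of which $V$ is one. We show that $S$ is strongly d-convex. Non-adjacent parents of a vertex of $An(S)$ lie in every $H$, so $S$ satisfies (P).

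Suppose that $S$ violates (T), and take a shortest violating trek. It has no chord $u\to v$. Indeed, by acyclicity the segment from $u$ to $v$ would end with an arrowhead at $v$, so replacing it by the chord would create no collider. For each $H$, successive vertices of $H$ along the trek are adjacent by (T), and hence consecutive on the trek. The trek therefore lies in every $H$, and so in $S$. It is then a single edge, a contradiction. ∎

### 3.2 Equivalence with Estimate Collapsibility

**Lemma 4.** Every strongly d-convex set $H$ is collapsible.

*Proof.* We use induction on $|V\setminus H|$. If $H$ is ancestral, summing out the other variables in reverse topological order gives (2). Otherwise take $H'=H\cup\{m\}$ from Lemma 2. By induction $(q^G)_{H'}=q^{G_{H'}}$, so it remains to sum out $x_m$.

In $G_{H'}$, let $A$ be the set of parents of $m$, and let $c_1,\dots,c_k$ be its children in order. Then

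$$
pa(c_i)\cap H'=A\cup\{m,c_1,\dots,c_{i-1}\}. \tag{3}
$$

The inclusion $\subseteq$ holds because, by (P), every other parent of $c_i$ is adjacent to $m$. The inclusion $\supseteq$ follows from (T), applied to $a\to m\to c_i$ for $a\in A$ and to $c_j\leftarrow m\to c_i$ for $j<i$.

By (3) and the chain rule, the factors of $q^{G_{H'}}$ that involve $x_m$ multiply to $q(x_m,x_{c_1},\dots,x_{c_k}\mid x_A)$. Summing over $x_m$ leaves

$$
q(x_{c_1},\dots,x_{c_k}\mid x_A)=\prod_{i=1}^k q(x_{c_i}\mid x_A,x_{c_1},\dots,x_{c_{i-1}}).
$$

By (3) again, these are the factors of $c_1,\dots,c_k$ in $q^{G_H}$. All other factors are unchanged. ∎

For the converse we use explicit *test distributions* $q\in\mathcal Q$. Generate the variables in topological order, giving $X_v$ a prescribed conditional mean $\mu_v$ given its predecessors. In the Gaussian case the conditional law is $N(\mu_v,1)$. In the multinomial case $X_v\in\{-1,1\}$. Binary examples suffice: split a larger state space into two nonempty classes labelled $\pm1$ and draw uniformly within the chosen class. This multiplies both sides of (2) by the same positive factor.

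We take $\mu_v=0$ unless stated otherwise. We say that $v$ *copies* $u$ if $\mu_v=X_u/2$, and that $v$ is *idle* if $\mu_v=0$ and $X_v$ appears in no other mean. An idle variable is independent of all the others jointly. Two facts follow directly from (1).

(a) If $\mu_v$ depends only on the parents of $v$, then the factor of $v$ in $q^G$ is the conditional law used to generate $X_v$.

(b) Suppose that at most two vertices of $H$ are not idle. If there are two and they are adjacent, then $q^{G_H}=q_H$. Otherwise $q^{G_H}=\prod_{v\in H}q(x_v)$.

**Lemma 5.** Every collapsible set $H$ is strongly d-convex.

*Proof.* We show that (2) fails if either condition of Lemma 1 fails.

*Case i. A trek with ends $s,t$ and $\ell$ edges violates (T).* Let $v$ copy $u$ for every edge $u\to v$ of the trek, which is possible because there is no collider. By (a), $q^G=q$, and under this law $\operatorname{Cov}(X_s,X_t)=2^{-\ell}$. By (b), $X_s$ and $X_t$ are independent under $q^{G_H}$.

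*Case ii. The configuration $a\to w\leftarrow b$ violates (P), with $a\notin H$.* Choose a directed path $w=w_0\to\cdots\to w_k=h$, with $k\ge0$, that meets $H$ only in $h$. Let the later of $a,b$ copy the earlier, let $w_i$ copy $w_{i-1}$ for $i\geq1$, and put

$$
\mu_w=X_aX_b/2\quad\text{(binary case)},\qquad \mu_w=X_a+X_b\quad\text{(Gaussian case)}.
$$

The only vertices of $H$ that are not idle are $h$ and possibly $b$. By (b), $X_h$ has the same law under $q^{G_H}$ as under $q$.

Since $a\not\sim b$, the later of $a,b$ has only idle parents, so its factor in $q^G$ is its marginal. Fact (a) applies to every other vertex. Passing from $q$ to $q^G$ therefore makes $X_a$ and $X_b$ independent, while keeping their marginals and all other conditional laws. This changes $E(X_aX_b)$ from $1/2$ to $0$. It lowers the mean of $X_h$ by $2^{-k-2}$ in the binary case, and its variance by $4^{-k}$ in the Gaussian case. Thus $X_h$ has different laws under $q^G$ and $q^{G_H}$. ∎

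**Theorem 1** (Deng et al., 2026, Theorem 1). Let $R\subseteq H\subseteq V$. Then $H$ is the minimal collapsible set containing $R$ if and only if $G_H$ is the strong d-convex hull of $R$.

*Proof.* By Lemmas 4 and 5, the collapsible sets are exactly the strongly d-convex sets. By Lemma 3, those containing $R$ have a unique minimal member. ∎

## 4. Estimate Collapsibility for Causal Effects and CPDAGs

The proof of Theorem 1 is complete, and we turn to its consequences. Fix distinct vertices $X,Y\in H$, identified with their variables. The manipulated graph $G_{\bar X}$ is obtained by deleting the edges into $X$. The MLE of the interventional distribution is given by the truncated factorization, that is,

$$
q^G(y\mid do(x))=q^{G_{\bar X}}(y\mid x).
$$

A *back-door set* in a DAG is a set $Z$, disjoint from $\{X,Y\}$, that contains no descendant of $X$ and blocks every path from $X$ to $Y$ beginning with an edge into $X$. For such a set, every positive $p$ factorizing according to that DAG satisfies $p(y\mid do(x))=\sum_z p(y\mid x,z)p(z)$ (Pearl, 2009, Theorem 3.3.2).

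Deng et al. (2026) call $G$ *causal estimate collapsible* onto $H$ if every non-empty back-door set $Z$ in $G_H$ satisfies

$$
q^G(y\mid do(x))=\sum_z q^{G_H}(y\mid x,z)\,q^{G_H}(z)\qquad\text{for all }q\in\mathcal Q. \tag{4}
$$

The next result contains their Theorem 4, without its hypothesis that the empty set is a back-door set.

**Theorem 2.** If $H$ is strongly d-convex in $G_{\bar X}$, then (4) holds for every back-door set $Z$ in $G_H$.

*Proof.* We have $(G_{\bar X})_H=(G_H)_{\bar X}$. Lemma 4, applied to $G_{\bar X}$, therefore gives $q^G(y\mid do(x))=q^{G_H}(y\mid do(x))$. Now apply the back-door formula in $G_H$. ∎

Their Theorem 3 asserts (4) for non-adjacent $X,Y$ and non-empty $Z$ when the hull is taken in $G$ itself. This requires an additional condition.

**Theorem 3.** Let $H$ be the strong d-convex hull of $\{X,Y\}$ in $G$, and let $Z$ be a back-door set in $G_H$. Then (4) holds if and only if there are no vertices $u\notin H$ and $d\in An(\{Y\})$ with $u\to X\to d$ and $u\to d$.

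*Proof.* Suppose there are no such vertices. By Theorem 2, it suffices to check (T) and (P) in $G_{\bar X}$. The only adjacencies lost are those between $X$ and its parents. A trek of $G_{\bar X}$ starting at $X$ is directed away from $X$, so it cannot end at a former parent of $X$. Hence (T) persists.

A violation of (P) would consist of $X$, a former parent $u\notin H$, and a common child $d\in An(H)$. The set $An(\{X,Y\})$ is ancestral and hence collapsible, so it contains $H$ by Theorem 1. As $d$ is a child of $X$, it follows that $d\in An(\{Y\})$, which was excluded.

Conversely, suppose $u$ and $d$ exist. Let $q$ be the test distribution that copies along a trek $X\leftarrow u\to d\to\cdots\to Y$. Then $q^G=q$, so $q^{G_H}=q_H$ by Lemma 4. By (T), successive vertices of $H$ on the path $X\to d\to\cdots\to Y$ are adjacent. Those after $X$ are therefore descendants of $X$ in $G_H$. Hence $Z$ avoids the trek and consists of idle vertices.

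The right side of (4) is thus $q(y\mid x)$, which depends on $x$ because $X$ and $Y$ are correlated. The left side does not depend on $x$, because no mean $\mu_v$ involves $X$. ∎

**Example 1.** Take the complete DAG on $W,U,X,D$, in this order, and add a vertex $Y$ with parents $W$ and $D$. Then $X\not\sim Y$. The treks $X\leftarrow W\to Y$ and $X\to D\to Y$ force $W$ and $D$ into the hull of $\{X,Y\}$.

The set $H=\{W,X,D,Y\}$ satisfies (P), because no vertex has non-adjacent parents. It satisfies (T), because its only non-adjacent pair is $\{X,Y\}$ and $U\not\sim Y$. So $H$ is the hull, and $Z=\{W\}$ is a non-empty back-door set in $G_H$.

However, $U\to X\to D$ and $U\to D$. For the binary distribution that copies along $X\leftarrow U\to D\to Y$, the interventional mean of $Y$ is $0$, while adjustment for $W$ in $G_H$ gives $x/8$. This contradicts Theorem 3 of Deng et al. (2026). By continuity, the discrepancy persists under small perturbations of the parameters.

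Finally we pass to CPDAGs, which represent Markov equivalence classes. We use three standard facts.

- Markov equivalent DAGs define the same model (Lauritzen, 1996, Theorem 3.27).
- Two DAGs are Markov equivalent exactly when they have the same adjacencies and the same configurations $a\to w\leftarrow b$ with $a\not\sim b$ (Verma and Pearl, 1990).
- Reversing an edge $u\to v$ with $pa(v)=pa(u)\cup\{u\}$, called a *covered* edge, yields a Markov equivalent DAG (Chickering, 1995).

**Theorem 4.** (i) Markov equivalent DAGs have the same strongly d-convex sets, and hence the same hulls.

(ii) A set $H$ is strongly d-convex in $G$ if and only if it is ancestral in some Markov equivalent DAG $G'$. One may take $G'_H=G_H$.

*Proof.* (i) If $G$ and $G'$ are equivalent, so are $G_H$ and $G'_H$. Both MLEs in (2) are therefore unchanged, and Lemmas 4 and 5 apply.

(ii) Ancestral sets are strongly d-convex, so (i) gives the "if" part. For the converse, follow the induction in Lemma 4, taking $G'=G$ if $H$ is ancestral. Otherwise, $H'$ is ancestral in an equivalent DAG that induces $G_{H'}$. In that DAG, reverse $m\to c_1,\dots,m\to c_k$ in turn. By (3), each edge is covered when it is reversed. Afterwards $H$ is ancestral and $G_H$ is unchanged. ∎

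**Remark 1.** Part (ii) recovers the remaining equivalence in Lemma 1 of Deng et al. (2026). Sets that are ancestral in some equivalent DAG were also studied by Byrne and Dawid (2015).

Part (i) is the invariance of hulls on which Theorem 5 of Deng et al. (2026) is based. Identity (4) itself is not invariant. By (ii) and Theorem 2, it always holds for some DAG $G'$ in the class, while Example 1 shows that it can fail for $G$. This reflects the distinction between Markov equivalence and causal Markov equivalence drawn by Guo et al. (2023).

## 5. Conclusion

Strong d-convexity amounts to one condition on parents and one on treks. Together they allow a set to grow to its ancestral closure, and the chain rule undoes each step. If either condition fails, an explicit distribution separates the two MLEs. This proves the characterization of minimal collapsible sets for multinomial and Gaussian networks. For causal effects, the hull in the manipulated graph always preserves the estimate, whereas the hull in the original graph does so exactly under the condition of Theorem 3. The algorithms and experiments of Deng et al. (2026) are not treated here.
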